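# Sparse Learning of Kernel Koopman Operators: A Sharp Lower Bound for Matérn Kernels and Non-Conformal Maps

Claude

*Autonomous unpublished manuscript*

***Abstract*—The sparse kernel Koopman estimator of Hou, Bose and Vaidya retains $d$ samples through a coherency test and fits two weight vectors to them, one for the covariance operator and one for the cross-covariance operator. Their error bound scales as $\varepsilon^{-2}$ in the regularization parameter. We determine how far it can be improved as the coherency threshold tends to one. We treat Matérn kernels of Sobolev order $s>n/2$, smooth invertible deterministic dynamics in $\mathbb R^n$, and sufficiently many i.i.d. uniform samples from a convex body. In this setting, the two weight vectors agree asymptotically if and only if the dynamics is conformal. For every non-conformal map, the operator-norm error, truncated at one, has exact order $\min\{1,d^{-s/n}\varepsilon^{-1}\}$. The best order attainable with $d$ kernel functions is $\min\{1,d^{-s/n}\varepsilon^{-1/2}\}$. At a fixed small accuracy, the estimator therefore needs the square of the optimal dictionary size. For $\varepsilon=O(d^{-2s/n})$, we also obtain an obstruction to recovering regions of attraction from its eigenfunctions.**

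## I. Introduction

On a reproducing kernel Hilbert space (RKHS), the regularized Koopman operator is a quotient of two covariance operators, $\mathcal K_\varepsilon=(C_{XX}+\varepsilon I)^{-1}C_{XY}$; see [2]. Hou, Bose and Vaidya [1] compress its empirical estimate in two steps. They thin the data using the coherency rule of [3] with threshold $\gamma$, and then project each empirical covariance operator onto the retained samples. Assuming that the sparse covariance is positive semi-definite, they bound the large-sample error by $O(\sqrt{1-\gamma^2}\,\varepsilon^{-2})$. Their experiment takes $\varepsilon<10^{-10}$, which makes the true dependence on $\varepsilon$ important.

Coherency bounds for a single kernel mean appear in [4], [5]. Sparse operator learning has since been extended to mixing trajectories and continuous time in [6], and to online gradient methods in [7]. Nyström estimators [8] and kernel interpolation [9] have strong guarantees, but neither fits two separate weight vectors. To our knowledge, no matching lower bound has been published for the estimator of [1].

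We prove such a bound for each individual non-conformal system in the setting of the abstract. The two projections are optimal quadrature rules for two different kernels. One is isotropic, while the other is distorted by the Jacobian of the dynamics. Each rule has the optimal order of accuracy, but their disagreement is amplified when the quotient is formed.

The closest mathematical precedent is kriging with a misspecified covariance [10], [11]. Kirchner and Bolin [11] characterize when two covariances give asymptotically equivalent predictors, uniformly over functionals and for all admissible designs. Our conformal case adapts their compact-perturbation idea to a spatially varying scale factor. Their necessity result does not give our lower bound, because here the functional is fixed and the design is the random output of the coherency rule.

## II. RKHS Preliminaries

Fix $s>n/2$. Let $\nu$ be the probability measure on $\mathbb R^n$ with density proportional to $(1+|\xi|^2)^{-s}$. The Matérn kernel is
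$$\kappa(x,x')=\int e^{i\xi\cdot(x-x')}\,\nu(d\xi).$$
Its RKHS $\mathcal H$ is $H^s(\mathbb R^n)$, with inner product $\langle\cdot,\cdot\rangle$, norm $\|\cdot\|$ and feature map $\phi$. We write $\mu(f)=\int f\,d\mu$. The dual norm on $H^{-s}$ is given by $\|\mu\|_*^2=\int|\widehat\mu|^2d\nu$.

The kernel is positive and strictly decreasing in $t=|x-x'|$. As $t\to0$, $1-\kappa$ is asymptotic to a multiple of $t^\tau$, where $\tau=\min\{2s-n,2\}$. There is an extra factor $\log(1/t)$ when $2s-n=2$; see [10].

Let $\Omega\subset\mathbb R^n$ be compact and convex with nonempty interior, and let $\rho$ be the uniform probability measure on it. Positive constants $c,C$ may change between lines. They never depend on $\gamma$, $\varepsilon$ or the sample. We use four standard facts.

First, if $h$ is small and $v$ vanishes on an $O(h)$-dense subset of $\Omega$, then by [12],
$$\|v\|_{L^2(\Omega)}\le Ch^s\|v\|_{H^s(\Omega)}. \tag{1}$$
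Summing over unit cubes gives the same statement on $\mathbb R^n$.

Second, values $(v_z)$ on a $ch$-separated set can be interpolated by a sum $v$ of disjoint smooth bumps of width proportional to $h$. Scaling, interpolation between integer orders, and duality give
$$\|v\|_{H^t}\le Ch^{n/2-t}\|(v_z)\|_{\ell^2}\quad(t\ge0),\qquad \|(w_z)\|_{\ell^2}\le Ch^{n/2-s}\Big\|\sum_z w_z\delta_z\Big\|_*. \tag{2}$$

Third, by [13],
$$\|vw\|\le C(\|v\|_\infty\|w\|+\|v\|\|w\|_\infty),\qquad \|v\|_\infty\le C\|v\|_{L^2}^{1-n/(2s)}\|v\|^{n/(2s)}. \tag{3}$$

Fourth, let $Q$ be a classical pseudodifferential operator of order $-2s$ with principal symbol $q$. Let $\zeta\in C_c^\infty$, and let $\mu_j\to0$ weakly in $H^{-s}$ with supports in a compact set $S$. The symbol calculus and Gårding's inequality [14, §18.1] give
$$\|(Q\zeta-\zeta Q)\mu_j\|\to0,\qquad \|Q\mu_j\|\le C_{n,s}\sup_{x\in S,\,|\xi|=1}|q(x,\xi)|\,\|\mu_j\|_*+o(1). \tag{4}$$

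## III. Writing the Sparse Estimator Using Two Quadrature Rules

Let $F$ be a $C^\infty$ diffeomorphism from a neighborhood of $\Omega$ onto an open subset of $\mathbb R^n$. Call $F$ *conformal at $x$* if $DF(x)$ is a multiple of an orthogonal matrix, and *conformal* if this holds throughout $\Omega$.

Put $Ug=\chi_0\cdot(g\circ F)$, where $\chi_0$ is a smooth cutoff equal to one near $\Omega$. The operator $U$ is bounded on $\mathcal H$. Conversely, every $f\in\mathcal H$ agrees on $\Omega$ with some $Ug$ such that $\|g\|\le C\|f\|$. For $X\sim\rho$ and $Y=F(X)$,
$$\langle C_{XX}f,v\rangle=\rho(fv),\qquad C_{XY}=C_{XX}U,\qquad \mathcal K_\varepsilon=(C_{XX}+\varepsilon I)^{-1}C_{XX}U.$$

Draw $x_1,\dots,x_m$ independently from $\rho$, with empirical measure $\rho_m$, and set $y_i=F(x_i)$. Two samples are *coherent* if $\kappa(x_i,x_j)\kappa(y_i,y_j)>\gamma$. As in [1], a sample is retained unless it is coherent with an earlier retained sample. Let $\mathcal I$ index the $d$ retained samples. We call their states $x_i$ the *nodes*.

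For signed measures on $\Omega$, define
$$E_F(\mu,\mu')=\iint\kappa(x,x')\,\kappa(F(x),F(x'))\,\mu(dx)\mu'(dx').$$
Identify the weights of [1, (22)–(23)] with measures $\alpha=\sum_{\mathcal I}\alpha_i\delta_{x_i}$ and $\beta=\sum_{\mathcal I}\beta_i\delta_{x_i}$. They are the projections of $\rho_m$ onto the measures supported on the nodes, in the inner products $E_F$ and $E_{\rm id}$ respectively. The estimator is
$$\widehat{\mathcal K}_\varepsilon=\Big(\sum_{\mathcal I}\beta_i\,\phi(x_i)\otimes\phi(x_i)+\varepsilon I\Big)^{-1}\sum_{\mathcal I}\alpha_i\,\phi(x_i)\otimes\phi(y_i). \tag{5}$$

### A. The Large-Sample Regime

Let $h$ be the distance at which $\kappa$ equals $\gamma$. We consider the limit
$$\gamma\to1,\qquad mh^{2s}\to\infty, \tag{6}$$
in which $m$ may grow arbitrarily fast. *With high probability* means with probability tending to one in this limit.

Call a sample *regular* if it is $h$-dense in $\Omega$ and $\|\rho_m-\rho\|_*\le h^s(mh^{2s})^{-1/4}$. Regularity holds with high probability. For the first condition, use a union bound and $mh^n\ge h^{n-2s}$. For the second, use Markov's inequality and $\mathbb E\|\rho_m-\rho\|_*^2\le1/m$.

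Coherent samples are within distance $h$. Samples within distance $ch$ are coherent, by the expansion of $\kappa$ and the Lipschitz continuity of $F$. The nodes of a regular sample are therefore $ch$-separated and $2h$-dense, so that
$$d\asymp h^{-n}.$$
The deterministic $o(\cdot)$ estimates below are proved along arbitrary sequences of regular samples. They are therefore uniform over such samples.

## IV. Limits of Sparse Learning of the Kernel Koopman Operator

Define $\operatorname{err}(\varepsilon)=\min\{1,\|\widehat{\mathcal K}_\varepsilon-\mathcal K_\varepsilon\|\}$, with value one if the inverse in (5) does not exist. Put $\vartheta=\frac12+\frac n{4s}$, and note that $\vartheta<1$.

**Theorem 1.** *In the setting of Sections II and III, under (6), the following hold with high probability, simultaneously for all $\varepsilon\in(0,1]$.*

*(a) If $F$ is not conformal, then*
$$c\min\{1,d^{-s/n}\varepsilon^{-1}\}\le\operatorname{err}(\varepsilon)\le C\min\{1,d^{-s/n}\varepsilon^{-1}\}.$$

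*(b) If $F$ is conformal, then $\operatorname{err}(\varepsilon)\le d^{-s/n}\big(o(1)\,\varepsilon^{-1}+C\varepsilon^{-\vartheta}\big)$, where the $o(1)$ does not depend on $\varepsilon$.*

*(c) For every $F$, replacing $\alpha$ by $\beta$ in (5) gives $\operatorname{err}(\varepsilon)\le Cd^{-s/n}\varepsilon^{-\vartheta}$.*

In particular, at $\varepsilon=d^{-s/n}$, the error of (5) tends to zero in probability if and only if $F$ is conformal. No positivity of the weights is assumed. The next result gives the benchmark for comparison.

**Theorem 2.** *In the same setting, let $\varepsilon\in(0,1]$. Every operator $S$ whose range lies in the span of $d\ge1$ kernel functions, with arbitrary centers, satisfies*
$$\|S-\mathcal K_\varepsilon\|\ge c\min\{1,d^{-s/n}\varepsilon^{-1/2}\}.$$
*Under (6), an operator of this kind computed from the retained pairs and $\rho$ attains this order with high probability.*

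Thus, for non-conformal maps, the exponent $2$ of [1] improves to exactly $1$ for the estimator (5), and to exactly $1/2$ if the estimator may be changed. At a fixed small accuracy, (5) needs $d\asymp\varepsilon^{-n/s}$ nodes, whereas $d\asymp\varepsilon^{-n/(2s)}$ is optimal.

### A. Proof Sketch of Theorem 1

If no $\beta_i$ vanishes, then $(\widehat{\mathcal K}_\varepsilon g)(x_i)\to(\alpha_i/\beta_i)g(y_i)$ as $\varepsilon\to0$. This points to the difference between the weights, which the following dichotomy describes.

**Proposition 1.** *Under (6), the following hold with high probability.*

*(a) If $F$ is conformal, then $\|\alpha-\beta\|_*=o(h^s)$ and $\sum_{\mathcal I}|\alpha_i-\beta_i|=o(1)$.*

*(b) Suppose $F$ is not conformal at an interior point $x_*$ of $\Omega$, and fix a neighborhood of $x_*$. Then at least $cd$ nodes in that neighborhood satisfy $|\alpha_i-\beta_i|\ge c/d$.*

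To prove (b), we replace the two kernels near $x_*$ by translation-invariant ones. We construct a periodic pattern on which their optimal weights differ. We then show that a large approximate copy of the pattern forces a difference, whatever the nodes outside it are. Finally, the coherency rule produces such copies with positive density. Theorem 1(a) follows by testing the error equation against the signs of $\alpha_i-\beta_i$.

## V. Proof of Theorem 1

### A. The Product Kernel at High Frequencies

Define the symmetric operator $Q_F:H^{-s}\to H^s$ by
$$\mu(Q_F\mu)=\|\mu\|_*^2+\|U^*\mu\|_*^2.$$
Here $U^*$ is the transpose of $U$. On measures supported in $\Omega$, it is the push-forward $F_*$. By the change-of-variables rule [14, §18.1], $Q_F$ is a classical pseudodifferential operator. Its principal symbol on $\Omega$ is a fixed multiple of $a_{DF(x)}$, where
$$a_A(\xi)=|\xi|^{-2s}+|\det A|^{-1}|A^{-\top}\xi|^{-2s}. \tag{7}$$
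The ratio $a_A/a_I$ is constant exactly when $A$ is conformal.

**Lemma 1.** *For signed measures on $\Omega$, $E_F(\mu,\mu)\asymp\|\mu\|_*^2$. If two sequences $\mu_j,\mu_j'$ of such measures tend weakly to zero in $H^{-s}$, then*
$$E_F(\mu_j,\mu_j')=\mu_j(Q_F\mu_j')+o(1).$$

*Proof.* Put $e_\xi(x)=e^{-i\xi\cdot x}$. Then
$$E_F(\mu,\mu)=\iint\big|\mu\big(e_\xi\cdot(e_\eta\circ F)\big)\big|^2\nu(d\xi)\nu(d\eta)=\int\|F_*(e_\xi\mu)\|_*^2\,\nu(d\xi). \tag{8}$$
Since $\|F_*\sigma\|_*\asymp\|\sigma\|_*$ for measures on $\Omega$, this is comparable to $\int|\widehat\mu|^2d(\nu*\nu)$. The densities of $\nu*\nu$ and $\nu$ are comparable, which proves the first claim.

For the second, polarization lets us take $\mu_j'=\mu_j$. Fix $T'\ge T\ge1$, and let $B_T$ be the ball of radius $T$ about zero. By (4), multiplication by a fixed smooth unimodular function changes $\|\mu_j\|_*^2$ and $\|F_*\mu_j\|_*^2$ by $o(1)$. By dominated convergence, the regions $|\xi|\le T$ and $|\eta|\le T'$ contribute to (8), respectively,
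$$\nu(B_T)\|F_*\mu_j\|_*^2+o(1)\qquad\text{and}\qquad\nu(B_{T'})\|\mu_j\|_*^2+o(1).$$
Their intersection contributes $o(1)$, since the integrand is bounded there and tends to zero pointwise.

To treat the remaining region, split $\sigma\in H^{-s}$ into its parts $\sigma'$ and $\sigma''$ with frequencies inside and outside $B_T$. The map $\sigma\mapsto U^*\sigma'$ is compact on $H^{-s}$, because it is bounded into $L^2$ functions with a fixed compact support. Hence, for $T'$ large in terms of $T$,
$$\int_{|\eta|>T'}|\widehat{U^*\sigma}|^2d\nu\le C\int_{|\eta|>T}|\widehat\sigma|^2d\nu+T^{-1}\|\sigma\|_*^2.$$
Apply this to $\sigma=e_\xi\mu_j$ and integrate over $|\xi|>T$. The restriction $\nu_T$ of $\nu$ to $B_T^c$ satisfies $\nu_T*\nu_T\le C\nu(B_T^c)\,\nu$, since one of two summands has at least half the length of their sum. The remaining region thus contributes at most $C(\nu(B_T^c)+T^{-1})\|\mu_j\|_*^2$. Let $j\to\infty$, and then $T\to\infty$. ∎

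Let $\bar\alpha,\bar\beta$ be the projections obtained with $\rho$ in place of $\rho_m$. By duality and (1), $\rho$ is within $Ch^s$ of the measures on the nodes in the norm $\|\cdot\|_*$. For regular samples, Lemma 1 therefore gives
$$\|\bar\alpha-\rho\|_*+\|\bar\beta-\rho\|_*\le Ch^s,\qquad \|\alpha-\bar\alpha\|_*+\|\beta-\bar\beta\|_*=o(h^s). \tag{9}$$
Testing against the bumps in (2) yields
$$\|(\alpha_i)\|_{\ell^2}+\|(\beta_i)\|_{\ell^2}\le Ch^{n/2},\qquad \sum_{\mathcal I}(|\alpha_i|+|\beta_i|)\le C. \tag{10}$$

Moreover, $h^{-s}(\bar\alpha-\rho)$ tends weakly to zero. Indeed, any weak limit lies in the closed span of $\{\delta_x:x\in\Omega\}$, on which $E_F$ is an equivalent inner product. It is $E_F$-orthogonal to each such $\delta_x$, because the nodes become dense and $x\mapsto\delta_x$ is continuous. The same argument applies to $h^{-s}(\bar\beta-\rho)$.

*Proof of Proposition 1(a).* Conformality gives $a_{DF(x)}=\omega(x)a_I$ on $\Omega$ for some $\omega\in C_c^\infty$. Put $\sigma=\bar\alpha-\bar\beta$. Orthogonality, Lemma 1 and (4) give
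$$E_F(\sigma,\sigma)=-E_F(\sigma,\bar\beta-\rho)=-E_{\rm id}(\omega\sigma,\bar\beta-\rho)+o(h^{2s})=o(h^{2s}).$$
The last step holds because $\omega\sigma$ is supported on the nodes. Now apply (9), (2) and Cauchy–Schwarz. ∎

### B. Freezing the Jacobian

Let $x_*$ be as in Proposition 1(b), and put $A=DF(x_*)$. For small fixed $r$, take a smooth $0\le\zeta\le1$ supported in $B(x_*,r)\subset\Omega$ and equal to one on $B(x_*,r/2)$.

Let $Z$ consist of the nodes and the points of $h\mathbb Z^n$ at distance at least $h$ from $\Omega$. It is $ch$-separated and $Ch$-dense in $\mathbb R^n$. Let $Q_A$ be the Fourier multiplier with quadratic form $\|\mu\|_*^2+\|A_*\mu\|_*^2$. In this form, project $\zeta\rho$ onto the closed span of $\{\delta_z:z\in Z\}$, and write the residual as
$$\mu^A=\sum_{z\in Z}w^A_z\delta_z-\zeta\rho.$$
Define $\mu^I$ and $w^I$ likewise. The coefficients are square-summable by (2).

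By duality and (1), $\|\mu^A\|_*\le Cr^{n/2}h^s$. The function $h^{-s}Q_A\mu^A$ is bounded in $\mathcal H$ and vanishes on $Z$, so it tends to zero in $L^2$. Hence $h^{-s}\mu^A$ tends weakly to zero.

**Lemma 2.** *For small fixed $r$, and with $C$ independent of $r$,*
$$\sum_{i\in\mathcal I,\ x_i\in B(x_*,r/2)}\big(|\alpha_i-w^A_{x_i}|^2+|\beta_i-w^I_{x_i}|^2\big)\le Cr^{n+2}h^n+o(h^n).$$

*Proof.* Put $\mu=\bar\alpha-\rho$ and $\sigma=\zeta\mu-\mu^A$. Then $\sigma$ lies in the closed span of the $\delta_z$, so
$$\|\sigma\|_*^2\le\sigma(Q_A\sigma)=\sigma(Q_A\zeta\mu).$$
The measure $\zeta\sigma$ is supported on the nodes. By (4) and Lemma 1,
$$\sigma(Q_F\zeta\mu)=E_F(\zeta\sigma,\mu)+o(h^{2s})=o(h^{2s}).$$
For $|\xi|=1$, the principal symbol of $Q_A-Q_F$ is $O(r)$ on the support of $\zeta$. Therefore (4) gives
$$\|\sigma\|_*^2\le Cr\|\sigma\|_*\big(\|\sigma\|_*+\|\mu^A\|_*\big)+o(h^{2s}).$$
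When $Cr\le1/2$, we get $\|\sigma\|_*\le Cr^{1+n/2}h^s+o(h^s)$. Apply (2) and (9). For $\beta$, repeat the argument with $F={\rm id}$. ∎

### C. Local Bounds on the Frozen Weights

Until the end of Section V-E, we measure lengths in units of $h$, writing $x=hu$. We keep the names $Z,\zeta,\mu^A$ for the rescaled objects and normalize so that
$$\mu^A=\sum_z W^A_z\delta_z-\zeta\,du,\qquad W^A=|\Omega|h^{-n}w^A.$$
Write $D=-i\nabla$. Up to a scalar factor, $Q_A$ becomes $a_{A,h}(D)$, where
$$a_{A,h}(\xi)=(h^2+|\xi|^2)^{-s}+|\det A|^{-1}(h^2+|A^{-\top}\xi|^2)^{-s}.$$

The next lemma adapts the conjugation method of Combes and Thomas [15]. See [16] for related localization results in kernel interpolation.

**Lemma 3.** *For $\psi\in C_c^\infty$, $y\in\mathbb R^n$ and $1\le R\le1/h$,*
$$\big|\mu^A\big(\psi((\cdot-y)/R)\big)\big|\le C_\psi R^{n/2}. \tag{11}$$
*In particular, $|W_z^A|\le C$. The same holds with $I$ in place of $A$, and the constants do not depend on $r$.*

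*Proof.* Translate so that $y=0$. The function $p_h=1/a_{A,h}$ is smooth and homogeneous of degree $2s$ in $(h,\xi)\ne0$. Hence
$$|\partial_\xi^jp_h|\le C_j(h+|\xi|)^{2s-|j|}. \tag{12}$$
Let $V$ be the space of complex $H^s$ functions vanishing on $Z$. By (1), the form $\mathcal B$ with symbol $p_h$ is bounded and coercive on $V$, uniformly in $h$. For a Schwartz function $f$, let $v\in V$ solve $\mathcal B(v,w)=\int f\bar w$ for all $w\in V$.

Multiplication by $e^{itu_k}$ preserves $V$. So $v_t=e^{itu_k}v$ solves the corresponding problem with symbol $p_h(\xi-t\mathbf e_k)$ and right-hand side $e^{itu_k}f$. These forms depend smoothly on $t$, and hence so does $v_t$ near $t=0$. Since $n<2s$, (12) bounds the first $n$ derivatives of the forms uniformly in $h$.

Differentiating the equation $n$ times bounds $\partial_t^nv_t|_{t=0}$ in $L^2$ by $C\|(1+|u|)^nf\|_{L^2}$. Fatou's lemma, applied to difference quotients, gives the same bound for $u_k^nv$. Cauchy–Schwarz then yields
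$$\|v\|_{L^1}\le C\|(1+|u|)^nv\|_{L^2}\le C\|(1+|u|)^nf\|_{L^2}.$$

Take $f=p_h(D)\psi_R$, where $\psi_R=\psi(\cdot/R)$ is real. The potential $w=a_{A,h}(D)\mu^A$ belongs to $V$, so
$$\mu^A(\psi_R)=\int fw=\mathcal B(v,w)=\mu^A(v)=-\int\zeta v.$$
Plancherel's theorem, (12) and the identity $p_h(\xi)=R^{-2s}p_{hR}(R\xi)$ give
$$\|(1+|u|)^nf\|_{L^2}\le C_\psi R^{3n/2-2s}\le C_\psi R^{n/2}.$$
This proves (11). To bound $W_z^A$, take $R=1$ and a narrow bump centered at $z$. ∎

### D. A Periodic Pattern that Separates the Weights

Let $P$ be an $L\mathbb Z^n$-periodic set with representatives $z_1,\dots,z_N$. For $a\in\{a_A,a_I\}$, put
$$G_a(u)=\sum_{k\in(2\pi/L)\mathbb Z^n\setminus\{0\}}a(k)e^{ik\cdot u}.$$
Call periodic weights *$a$-balanced* if
$$\sum_{j=1}^NW_j=L^n\qquad\text{and}\qquad\sum_{j=1}^NW_jG_a(z_i-z_j)\ \text{ does not depend on }i. \tag{13}$$
The matrix $\mathbf G=[G_a(z_i-z_j)]$ is positive definite. The unique balanced weights are thus $L^n\mathbf G^{-1}\mathbf 1/(\mathbf 1^\top\mathbf G^{-1}\mathbf 1)$.

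Call $P$ *separating* if its $a_A$-balanced and $a_I$-balanced weights differ. By homogeneity, dilations preserve this property.

**Lemma 4.** *If $A$ is not conformal, then for every sufficiently large $N$, separating configurations are dense among configurations of $N$ distinct points on the torus.*

*Proof.* Take $L=2\pi$. Non-conformality implies $n\ge2$.

The function $G_a$ is real analytic away from $2\pi\mathbb Z^n$, by Ewald's classical splitting. Indeed, $a$ is a sum of terms $q^{-s}$ with $q$ a positive definite quadratic form, and $q(k)^{-s}$ is a multiple of $\int_0^\infty t^{s-1}e^{-tq(k)}dt$. The range $t\ge1$ contributes an entire function. For $t\le1$, Poisson summation gives a constant and a sum of Gaussians centered on $2\pi\mathbb Z^n$. Their integral converges uniformly in a complex neighborhood of any other real point.

Balanced weights are therefore analytic on the configuration space, which is connected because $n\ge2$. If the lemma fails, the two weight vectors agree identically for infinitely many $N$. We rule this out by perturbing a lattice.

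Put $b=\lfloor N^{1/n}\rfloor$ and
$$\Gamma=\{\ell\in\mathbb Z^n:\ \ell_1+b\ell_2+\dots+b^{n-1}\ell_n\equiv0 \pmod N\}.$$
This lattice has index $N$. It contains no nonzero $\ell$ with $|\ell|_\infty<b$. For such an $\ell$, the displayed sum has modulus below $N$ and so vanishes. Successive reduction modulo $b$ then gives $\ell=0$.

Let $P$ be the annihilator of $\Gamma$ in the torus. It is a subgroup with $N$ elements, so its balanced weights are equal. We rescale them to one.

Fix $k\in\mathbb Z^n\setminus\{0\}$ and $v\in\mathbb R^n$, and take $N$ large enough that $k\notin\Gamma$. Give the points velocities $\dot z_j=ve^{ik\cdot z_j}$, treating real and imaginary parts separately. Differentiating (13) gives
$$\sum_j\dot W_jG_a(z_i-z_j)+\sum_{j\ne i}\nabla G_a(z_i-z_j)\cdot(\dot z_i-\dot z_j)=\text{constant}. \tag{14}$$
The $\dot z_i$ term vanishes because $\nabla G_a$ is odd. Character orthogonality gives
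$$\sum_{z\in P}G_a(z)e^{-ik\cdot z}=NS_a,\qquad \sum_{z\in P\setminus\{0\}}\nabla G_a(z)e^{-ik\cdot z}=iN(kS_a+V_a),$$
where
$$S_a=\sum_{\ell\in\Gamma}a(k+\ell),\qquad V_a=\frac12\sum_{\ell\in\Gamma\setminus\{0\}}\ell\,[a(\ell+k)-a(\ell-k)].$$
To justify the second identity, replace $a(\xi)$ by $a(\xi)e^{-t|\xi|^2}$. The smoothed gradient vanishes at zero, and converges to $\nabla G_a$ elsewhere as $t\to0$. After pairing $\ell$ with $-\ell$, the Fourier terms are $O(|\ell|^{-2s})$ uniformly in $t$. Dominated convergence therefore applies.

By (14), the coefficient of $e^{ik\cdot z_j}$ in $\dot W_j$ is $iv\cdot(k+V_a/S_a)$. Hence $V_a/S_a$ is the same for both symbols.

The lattices $N^{-1/n}\Gamma$ have covolume one and shortest vectors bounded below. By Mahler's compactness theorem, a subsequence converges to a lattice $\Gamma_\infty$. Along it, dominated convergence gives
$$S_a\to a(k),\qquad N^{2s/n}V_a\to M_ak,\qquad M_a=\sum_{\ell\in\Gamma_\infty\setminus\{0\}}\ell\,\nabla a(\ell)^\top.$$
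The matrix $M_{a_I}=-4s\sum\ell\ell^\top|\ell|^{-2s-2}$ is negative definite. Consequently,
$$M_{a_I}^{-1}M_{a_A}k=\frac{a_A(k)}{a_I(k)}\,k\qquad\text{for all }k\in\mathbb Z^n\setminus\{0\}.$$
A matrix for which every nonzero integer vector is an eigenvector is scalar. By homogeneity and continuity, $a_A/a_I$ is constant. This contradicts non-conformality. ∎

Say that $Z$ contains an *$(R,\delta)$-copy* of $P$ at $y$ if the points of $y+P$ can each be moved by at most $\delta$ so that the resulting set agrees with $Z$ in $B(y,R)$.

**Lemma 5.** *Let $P$ be separating. There are $R,\delta,c_1,h_0>0$, independent of $r$, with the following property. If $h\le h_0$, $\zeta=1$ on $B(y,R)$, and $Z$ contains an $(R,\delta)$-copy of $P$ at $y$, then $|W^A_z-W^I_z|\ge c_1$ for some $z\in Z\cap B(y,R)$.*

*Proof.* Otherwise there are counterexamples with $R\to\infty$ and $\delta,c_1,h\to0$. Translate them so that $y=0$. By Lemma 3 and a diagonal argument, both families of weights converge along a subsequence to the same bounded family $(W_z)_{z\in P}$. The measure $\mu=\sum W_z\delta_z-du$ satisfies (11) for every center and every radius at least one.

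We next pass the orthogonality relations to the limit. Fix an integer $M\ge2s+n$ and points $z,z'\in P$. Tensor-product Lagrange interpolation on the grid $z'+L\{0,\dots,M\}^n$ gives a measure
$$\lambda=\delta_z-\sum_l c_l\delta_{z'+Ll},\qquad \sum_lc_l=1,$$
that annihilates polynomials of degree at most $M$. Interpolation remains uniquely solvable on slightly perturbed grids. So there are measures $\lambda_h$ on $Z$ with the same vanishing moments, whose points and coefficients converge to those of $\lambda$.

The transform $\widehat\lambda_h$ vanishes to order $M+1$ at zero. All derivatives of $a_{A,h}\widehat\lambda_h$ of order at most $n+1$ are therefore bounded by the integrable function $C(1+|\xi|)^{-2s}$. It follows that $f_h=a_{A,h}(D)\lambda_h$ satisfies $|f_h(u)|\le C(1+|u|)^{-n-1}$ and converges uniformly to $a_A(D)\lambda$.

Orthogonality gives $\mu^A(f_h)=0$. By dominated convergence, and the same argument for $I$,
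$$\mu(a(D)\lambda)=0\qquad\text{for }a\in\{a_A,a_I\}\text{ and all }z,z'\in P. \tag{15}$$

The bound on $W$ and conditions (11) and (15) are preserved by translations in $L\mathbb Z^n$, convex combinations and pointwise limits. Averaging translates over growing cubes, we may therefore assume that $W$ is periodic.

Letting the radius in (11) tend to infinity gives $\sum_{j=1}^NW_j=L^n$. Comparison of Fourier coefficients shows that $a(D)\lambda$ has integral zero and periodization $L^{-n}[G_a(\cdot-z)-G_a(\cdot-z')]$. Thus (15) gives the second condition in (13) for both symbols. This is impossible because $P$ is separating. ∎

### E. The Coherency Rule Produces the Pattern

*Proof of Proposition 1(b).* Put $\Lambda(u)=|u|^\tau+|Au|^\tau$. For original states $x,x'\in B(x_*,r)$ with $x'-x=hu$ and $|u|\le1$, the expansion of $\kappa$ gives
$$\frac{1-\kappa(x,x')\kappa(F(x),F(x'))}{1-\gamma}-\Lambda(u)\to0, \tag{16}$$
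uniformly as $r,h\to0$. The samples are coherent exactly when the fraction is below one. They are never coherent when $|u|>1$.

For large $L$, take a maximal $L\mathbb Z^n$-periodic set whose distinct points satisfy $\Lambda(z-z')\ge1$. Maximality and compactness give $\max_u\min_z\Lambda(u-z)<1$. In particular, the number of points per period tends to infinity with $L$. Dilate this set slightly, and then perturb it using Lemma 4. We obtain a separating set $P$ and $\theta>0$ such that
$$\Lambda(z-z')\ge1+\theta\quad(z\ne z'\text{ in }P),\qquad \min_{z\in P}\Lambda(u-z)\le1-\theta\quad(u\in\mathbb R^n). \tag{17}$$

Take $R,\delta,c_1$ from Lemma 5. Decrease $\delta<1$ so that (17), with $\theta/2$ in place of $\theta$, survives moving the points by $\delta$. Take $r,h$ small enough that the error in (16) is below $\theta/4$.

In rescaled coordinates, pack at least $c(r/h)^n$ disjoint balls $B(y,R+4)$ into the image of $B(x_*,r/2)$. List $P\cap B(0,R+2)$ as $z_1,\dots,z_J$. Call a ball *good* if, for each $j\le J$, the $j$th sample to fall in it lies within $\delta$ of $y+z_j$.

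In a good ball, these first $J$ samples are all retained. They are mutually incoherent by (16) and (17), and no sample outside the ball is coherent with them. Every later sample in $B(y,R)$ is coherent with one of them and is discarded. Hence $Z$ contains an $(R,\delta)$-copy of $P$ at $y$.

Extend the data to an infinite i.i.d. sequence. The subsequences falling in disjoint balls are independent. The balls are therefore good independently, each with probability $(\delta/(R+4))^{nJ}$. Since $mh^n\ge h^{n-2s}$, Chernoff's bound and a union bound show that, with high probability, every ball receives at least $J$ of the first $m$ samples.

With high probability, there are thus at least $c_2(r/h)^n$ good balls, with $c_2$ independent of $r$. By Lemma 5, each contains a node at which $|w^A-w^I|\ge c_1h^n/|\Omega|$.

By Lemma 2, at most $Cr^{n+2}h^{-n}+o(h^{-n})$ nodes in $B(x_*,r/2)$ have $|\alpha_i-w^A_{x_i}|$ or $|\beta_i-w^I_{x_i}|$ larger than $c_1h^n/(3|\Omega|)$. Fix $r$ so small that $Cr^2\le c_2/2$ and $B(x_*,r)$ lies in the given neighborhood. At least $ch^{-n}$ nodes remain, and each satisfies $|\alpha_i-\beta_i|\ge c_1h^n/(3|\Omega|)$. ∎

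### F. From Weights to Operators

We return to the original coordinates. For $g\in\mathcal H$, put
$$e=(\widehat{\mathcal K}_\varepsilon-\mathcal K_\varepsilon)g,\qquad b_\varepsilon=Ug-\mathcal K_\varepsilon g=\varepsilon(C_{XX}+\varepsilon I)^{-1}Ug.$$
Subtracting the equations that define the two operators gives, for every $v\in\mathcal H$,
$$\beta(ev)+\varepsilon\langle e,v\rangle=(\alpha-\beta)(v\,Ug)+(\beta-\rho)(vb_\varepsilon). \tag{18}$$

*Upper bounds.* Let $\|v\|_\varepsilon^2=\rho(v^2)+\varepsilon\|v\|^2$. The spectral theorem gives $\|b_\varepsilon\|_\varepsilon\le C\sqrt\varepsilon\,\|g\|$.

There is an extension operator from $\Omega$ to $\mathbb R^n$ that is bounded on both $L^2$ and $H^s$ [17, Ch. VI]. By (3), the extension of $v|_\Omega$ has supremum at most $C\varepsilon^{-n/(4s)}\|v\|_\varepsilon$. Its $\mathcal H$-norm is at most $C\varepsilon^{-1/2}\|v\|_\varepsilon$. So (3) and (9) give
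$$|(\beta-\rho)(vw)|\le Ch^s\varepsilon^{-\vartheta}\|v\|_\varepsilon\|w\|_\varepsilon. \tag{19}$$

Suppose $h^s\varepsilon^{-\vartheta}$ is below a small constant. Then $\beta(v^2)+\varepsilon\|v\|^2\ge\frac12\|v\|_\varepsilon^2$, so (5) is defined. Taking $v=e$ in (18) gives
$$\|e\|_\varepsilon\le C\big(\varepsilon^{-1/2}\|\alpha-\beta\|_*+h^s\varepsilon^{1/2-\vartheta}\big)\|g\|.$$
Since $\|e\|\le\varepsilon^{-1/2}\|e\|_\varepsilon$, we obtain
$$\operatorname{err}(\varepsilon)\le C\big(\varepsilon^{-1}\|\alpha-\beta\|_*+h^s\varepsilon^{-\vartheta}\big). \tag{20}$$
For larger $h^s\varepsilon^{-\vartheta}$, (20) holds because $\operatorname{err}\le1$.

Now (9) gives the upper bound in (a), and Proposition 1(a) gives (b). The same derivation with $\alpha$ replaced by $\beta$ gives (c).

*Lower bound.* A non-conformal $F$ is non-conformal at some interior point, by continuity. Proposition 1(b) then gives $\sum_{\mathcal I}|\alpha_i-\beta_i|\ge c_3>0$. We may assume that (5) is defined.

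Fix $g\in\mathcal H$ equal to one on $F(\Omega)$. By (2), choose $v$ with $v(x_i)=\operatorname{sign}(\alpha_i-\beta_i)$ and $\|v\|\le Ch^{-s}$. The first term on the right of (18) is then at least $c_3$.

As $\varepsilon\to0$, $b_\varepsilon$ converges in $\mathcal H$ to the projection $b_0$ of $Ug$ onto $\ker C_{XX}$. This function vanishes on $\Omega$. By (3) and (9), the last term in (18) has modulus at most $C\|b_\varepsilon-b_0\|$. This is below $c_3/2$ for $\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ does not depend on the sample.

Using (10) and $\|e\|_\infty\le\|e\|$ on the left of (18), we conclude that
$$c_3/2\le C(1+\varepsilon h^{-s})\|e\|.$$
This proves the lower bound for $\varepsilon\le\varepsilon_0$. For $\varepsilon_0\le\varepsilon\le1$, it follows from Theorem 2, since the range of (5) lies in the span of the $\phi(x_i)$, $i\in\mathcal I$. ∎

## VI. Proof of Theorem 2

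The lower bound combines the classical bump argument of quadrature theory [18] with an observable tuned to $\varepsilon$.

Put $\omega=\varepsilon^{-1/(2s)}$ and $f(x)=\chi(x)\cos(\omega(x-x_0)_1)$. Here $\chi$ is a fixed smooth cutoff supported in $\Omega$ and equal to one near $x_0$. Taking Fourier transforms gives $\|f\|\le C\varepsilon^{-1/2}$ and $\|C_{XX}f\|=\|f\rho\|_*\le C\varepsilon^{1/2}$. We can therefore choose $g$ with $Ug=(C_{XX}+\varepsilon I)f$ on $\Omega$ and $\|g\|\le C\sqrt\varepsilon$. Then $\mathcal K_\varepsilon g=C_{XX}f$.

Let $t=\min\{d^{-1/n},\omega^{-1}\}$, and take a grid of side $c_0t$. For small $c_0$, the number of grid cubes on which $f\ge1/2$ is of order $(c_0t)^{-n}$. Fix $c_0$ so that this number is at least $2d$. At least half of these cubes have none of the $d$ centers in their interiors.

Let $v$ be a sum of nonnegative bumps of unit height on those cubes. Then $v$ is orthogonal to the range of $S$, and $\|v\|\le Ct^{-s}$ by (2). Moreover,
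$$\langle(\mathcal K_\varepsilon-S)g,v\rangle=\rho(fv)\ge c.$$
Hence $\|S-\mathcal K_\varepsilon\|\ge ct^s\varepsilon^{-1/2}$, which is the claimed bound.

For attainment, let $\Pi$ be the orthogonal projection onto the span of the $\phi(x_i)$, $i\in\mathcal I$. Put $T_\varepsilon=(C_{XX}+\varepsilon I)^{-1}C_{XX}$ and
$$S=\Pi T_\varepsilon\Pi U.$$
The function $\Pi Ug$ is the kernel interpolant of the values $g(y_i)$, as in [9]. Thus $S$ depends only on $\rho$ and the retained pairs.

For regular samples, (1) gives $\|C_{XX}^{1/2}(I-\Pi)\|\le Ch^s$. Also $\|(C_{XX}+\varepsilon I)^{-1}C_{XX}^{1/2}\|\le\varepsilon^{-1/2}$, and $T_\varepsilon$ is a self-adjoint contraction. Therefore
$$\|S-\mathcal K_\varepsilon\|\le2\|U\|\,\|T_\varepsilon(I-\Pi)\|\le C\min\{1,h^s\varepsilon^{-1/2}\}.\qquad∎$$

## VII. Eigenfunctions of the Sparse Estimator

The indicator of an open region of attraction equals one on $B\cup F(B)$ for every ball $B$ in that region. Under weak regularization, uniformly bounded eigenfunctions of (5) with nonzero eigenvalues cannot approximate this behavior near a non-conformal point.

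**Theorem 3.** *In the setting of Theorem 1, let $B\subset\Omega$ be an open ball centered at a point where $F$ is not conformal, and fix $M>0$. There is $c>0$ such that the following holds with high probability. Whenever $0<\varepsilon\le Md^{-2s/n}$ and (5) is defined, every eigenfunction $g$ of $\widehat{\mathcal K}_\varepsilon$ with nonzero eigenvalue and $\sup_\Omega|g|\le M$ satisfies*
$$\|g-1\|_{L^2(B\cup F(B))}\ge c.$$

*Proof.* Let $B'$ and $B''$ be concentric with $B$, with one half and one quarter of its radius. Restrict to regular samples that satisfy Proposition 1(b) in $B''$. If the claim fails, there is a sequence of such samples with $h\to0$, and eigenpairs $(\lambda,g)$ as above, for which the displayed norm tends to zero. The eigenvalue equation reads, for real $v\in\mathcal H$,
$$\alpha\big(v\cdot(g\circ F)\big)=\lambda\big(\beta(vg)+\varepsilon\langle g,v\rangle\big). \tag{21}$$

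Since $\lambda\ne0$, $g$ lies in the span of the $\phi(x_i)$. It is thus the minimum-norm interpolant of its values at the nodes, and (2) gives $\|g\|\le Ch^{-s}$.

Take $\chi\in C_c^\infty(B\cup F(B))$ equal to one near the closure of $B'\cup F(B')$, and put $f=\chi(g-1)$. Then $\|f\|_{L^2}\to0$ and $\|f\|\le Ch^{-s}$. Fix $t\in(n/2,s)$. On any $ch$-separated set, the rescaled Sobolev embedding and interpolation give
$$h^n\sum_z|f(z)|^2\le C\big(\|f\|_{L^2}^2+h^{2t}\|f\|_{H^t}^2\big)\to0. \tag{22}$$

Let $v$ be supported in $B'$, with $|v|\le1$ and $\|v\|_{H^{2s}}\le Ch^{-2s}$. Apply (22) to the nodes and to their images. Together with (10), this gives
$$\alpha(v\cdot(g\circ F))=\alpha(v)+o(1),\qquad \beta(vg)=\beta(v)+o(1).$$

Next, $\langle g,v\rangle$ is a fixed multiple of $\int g\,(1-\Delta)^sv$. Split $g=f+\chi+(1-\chi)g$. The three parts contribute $o(h^{-2s})$, $O(1)$ and $O(h^{-s})$. The last estimate holds because the kernel of $(1-\Delta)^s$ is smooth and rapidly decreasing away from the diagonal. Hence $\varepsilon\langle g,v\rangle\to0$, and (21) becomes
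$$\alpha(v)+o(1)=\lambda(\beta(v)+o(1)).$$

Taking a fixed nonnegative bump for $v$ and using (9) shows that $\lambda\to1$. Now let $v$ be the sum of bumps with values $\operatorname{sign}(\alpha_i-\beta_i)$ at the nodes in $B''$. By (10), we obtain $\sum_{x_i\in B''}|\alpha_i-\beta_i|\to0$. This contradicts Proposition 1(b). ∎

## VIII. An Example

Consider the Duffing oscillator of [1], $\ddot z=-\frac12\dot z+z-z^3$. Take $\Omega=[-2,2]^2$, and let $F$ be the time-$\frac14$ flow map. At either stable equilibrium $(\pm1,0)$,
$$DF=\exp\left(\frac14\begin{pmatrix}0&1\\-2&-1/2\end{pmatrix}\right).$$
Its off-diagonal entries are $b$ and $-2b$, where $b=e^{-1/16}\sin(\omega/4)/\omega\ne0$ and $\omega=\sqrt{31}/4$. The off-diagonal entries of a conformal $2\times2$ matrix have equal modulus. So $F$ is non-conformal at both equilibria. Theorem 1(a) applies, and Theorem 3 applies in both regions of attraction.

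For the kernel $\kappa(x,x')=e^{-|x-x'|}$, we have $s=3/2$ and $1-\gamma\asymp d^{-1/2}$. The large-sample results compare as follows, with errors truncated at one.

| Result | Error | Dictionary size for a fixed small error |
|---|---|---|
| Upper bound of [1] | $O(d^{-1/4}\varepsilon^{-2})$ | $O(\varepsilon^{-8})$ |
| Estimator of [1], Theorem 1(a) | $\Theta(d^{-3/4}\varepsilon^{-1})$ | $\Theta(\varepsilon^{-4/3})$ |
| One weight vector, Theorem 1(c) | $O(d^{-3/4}\varepsilon^{-5/6})$ | $O(\varepsilon^{-10/9})$ |
| Best possible, Theorem 2 | $\Theta(d^{-3/4}\varepsilon^{-1/2})$ | $\Theta(\varepsilon^{-2/3})$ |

## IX. Conclusions and Future Directions

For Matérn kernels and large uniform samples, we have found the exact error order of the estimator in [1] for every smooth, invertible, non-conformal map. The coherency dictionary supports an estimator of optimal order. The loss in (5) comes from the way its weights are fitted.

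Three questions remain. First, our proofs rely on polynomial spectral decay and deterministic dynamics, so they cover neither stochastic systems nor the Gaussian mixture used in the experiment of [1]. Second, the lower-bound constants come from compactness and are not explicit, and their dependence on the conformal distortion of $F$ is unknown. Third, for conformal maps and for the variant with one weight vector, a gap remains between our upper bounds and Theorem 2.
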